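\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\EB}{\mathbb{E}_{\mathcal{B}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Cb}{\mathcal{C}_b}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Du}{\mathsf{D}}
\newcommand{\gauge}[1]{[\![#1]\!]}
\newcommand{\bxi}{\overline{\xi}}
\newcommand{\wt}{\widetilde}

\begin{document}

\begin{center}
{\Large\textbf{A Short Error Analysis of Multilevel Particle Filters for\\[2pt] McKean-Vlasov Stochastic Differential Equations}}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short, self-contained proof of the mean square error bound of Awadelkarim and Jasra for the multilevel particle filter (MLPF) of a partially observed McKean-Vlasov stochastic differential equation. As in their work, the time horizon is fixed, the coefficients are bounded together with all their derivatives, the diffusion is uniformly elliptic, and the likelihood is of class $\Cb^2$ and bounded away from zero. The main device is a convex functional that measures the time-step error, the mean-field error and their mixed difference together, and that any $\Cb^2$ map increases by at most a constant factor. One Gr\"onwall argument then bounds all three errors. The coupled particle filter is treated by a martingale and a first moment estimate. The proof does not need a convolution form of the interaction or any condition on the sample sizes. In this setting, and for $\Cb^2$ test functions, the bound shows that a mean square error of $\mathcal{O}(\epsilon^2)$ costs $\mathcal{O}(\epsilon^{-4})$ per observation time.

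\medskip\noindent\textbf{Key words:} McKean-Vlasov SDEs, Multilevel Particle Filters, Propagation of Chaos.
\end{abstract}

\section{Introduction}

Let $W$ be a standard Brownian motion in $\R^d$, fix $x_0\in\R^d$, and let $X$ solve the McKean-Vlasov stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
dX_s=a\big(X_s,\bxi_1(X_s,\mu_s)\big)ds+b\big(X_s,\bxi_2(X_s,\mu_s)\big)dW_s,\qquad X_0=x_0 .
\end{equation}
Here $\mu_s$ is the law of $X_s$ and $\bxi_j(x,\nu)=\int\xi_j(x,z)\nu(dz)$. The kernels $\xi_1,\xi_2$ are real valued, and $a$ and $b$ take values in $\R^d$ and $\R^{d\times d}$. The process is observed with noise at times $1,\dots,T$. The quantity to be computed is $\pi_t(\varphi)$, the conditional expectation of $\varphi(X_t)$ given the first $t$ observations.

Awadelkarim and Jasra \cite{aj} proposed a particle filter (PF) and a multilevel particle filter (MLPF) for this problem. They combine the particle approximation of $\mu_s$ \cite{sznitman} with multilevel Monte Carlo \cite{giles} and the coupled resampling of \cite{mlpf}. Level $l\in\{0,\dots,L\}$ uses the time step $\Delta_l=2^{-l}$, with $M_l$ particles for the law and $N_l$ particles for the filter. Their main result, \cite[Theorem 3.2]{aj}, assumes smoothness, boundedness, ellipticity and some further conditions listed in Section \ref{sec:assumptions}. It bounds the mean square error (MSE) of the MLPF at a fixed time by
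\begin{equation}\label{eq:aj}
C\bigg(\Delta_L^2+\sum_{l=0}^L\frac{\Delta_l^{1/2}}{N_l}+L\sum_{l=0}^L\frac{\Delta_l}{M_l}\bigg).
\end{equation}

The proof in \cite{aj}, the only one of which we are aware, has fourteen lemmata. Nine of them lead to the last term of \eqref{eq:aj}. They use separate recursions for the moments, the time-step error, the mean-field error and the mixed difference, first for the interacting particles and then again for a particle driven by them. The other two terms rest on imported results: a weak error theorem for the McKean-Vlasov Euler scheme, $\mathbb{L}_p$ bounds for PFs, and the variance, bias and coupling estimates of \cite[Appendices C and D]{mlpf}. In related work, mixed differences in the time step and the number of particles are used for multi-index Monte Carlo in \cite{haji}, the weak error is studied through the master equation in \cite{jl}, and the law approximation of \cite{aj} is used for parameter estimation in \cite{nw}.

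We prove \eqref{eq:aj}, in a slightly stronger form, from textbook facts about ordinary SDEs. Apart from the well-posedness of \eqref{eq:sde}, no result on particle filters or McKean-Vlasov equations is quoted. We assume smooth, bounded, uniformly elliptic coefficients with bounded derivatives, a $\Cb^2$ likelihood bounded away from zero, and a $\Cb^2$ test function. Three observations shorten the argument.
\begin{itemize}
\item Add the \emph{fourth} powers of the two rescaled first differences to the \emph{square} of the rescaled mixed difference. The sum is convex and obeys a linear bound under composition with $\Cb^2$ maps. One Gr\"onwall argument therefore replaces all the recursions above, and the passage from particles to normalized filters is immediate.
\item The unnormalized PF estimates at two levels are terminal values of martingales whose increments are averages of bounded, conditionally independent terms. The variance of their difference is thus controlled by the mean truncated distance between paired particles, which is easy to propagate.
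\item No bias estimate that is small in $\Delta_l$ and $1/N_l$ jointly is needed. The bias at level $l$ is at most $C\min\{1/N_l,\Delta_l^{1/2}\}$, and these minima are summed by two geometric series.
\end{itemize}

Several ingredients are borrowed. The splitting of the MSE into three errors and the comparison of four coupled systems are those of \cite{aj}, which builds on the coupling of \cite{sznitman}. Inequality \eqref{eq:four} is a variant of \cite[Lemma A.5]{aj}. The exponents in our functional resemble those in the homogeneous norms of rough path theory \cite{fv}. The martingale is the classical one behind the unbiasedness of unnormalized PF estimates \cite{delmoral}; level differences of such estimates are studied in \cite{mlpfnc}. Tracking the probability that resampling separates a pair goes back to \cite{mlpf}. For the weak error we use the method of \cite{tt} with the law frozen, as in \cite{stt}, and Bernstein's method for derivative bounds (see \cite{lorenzi}).

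Section \ref{sec:approach} recalls the model and the algorithms. Section \ref{sec:theory} states the theorems and the resulting cost, and the Appendix contains the proofs. The algorithms are unchanged, so we refer to \cite{aj} for numerical results.

\section{Approach}\label{sec:approach}

\subsection{State-Space Model}

The data $y_1,\dots,y_T$ are fixed, and $G(x,y)$ is the density of an observation $y$ given the state $x$. Put $G_p=G(\cdot,y_p)$ and $G_0=1$. Once the flow $(\mu_s)$ is regarded as given, \eqref{eq:sde} is an ordinary time-inhomogeneous SDE. We call it the \emph{frozen} SDE and write $P_{s,r}$, $s\le r$, for its transition kernels. The filter is
\begin{equation}\label{eq:filter}
\pi_t(\varphi)=\frac{\gamma_t(\varphi)}{\gamma_t(1)},\qquad
\gamma_t(\varphi)=\int\varphi(x_t)\prod_{p=1}^tG_p(x_p)P_{p-1,p}(x_{p-1},dx_p).
\end{equation}

Write $\xi=(\xi_1,\xi_2)$, $\bxi=(\bxi_1,\bxi_2)$ and $\overline W_s=(s,W_s)$. For $\theta\in\R^2$ let $c(x,\theta)$ be the $d\times(1+d)$ matrix $(a(x,\theta_1),b(x,\theta_2))$. Let $s_l=\Delta_l\lfloor s/\Delta_l\rfloor$. The Euler scheme at level $l$ in a flow of probability measures $\nu$ is
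\begin{equation}\label{eq:euler}
dX_s=c\big(X_{s_l},\bxi(X_{s_l},\nu_{s_l})\big)\,d\overline W_s .
\end{equation}
Let $\mu^l$ be the flow obtained, step by step, by starting at $x_0$ and taking $\nu_s$ to be the law of $X_s$. For grid times $p\le r$, let $P^l_{p,r}$ be the transition kernel of \eqref{eq:euler} with $\nu=\mu^l$. Using these kernels in \eqref{eq:filter} defines $\gamma^l_t$ and $\pi^l_t$.

\subsection{Approximating the Law}

Take independent Brownian motions $B^1,\dots,B^M$. The \emph{law particles} $Z^{l,M,1},\dots,Z^{l,M,M}$ start at $x_0$, and $Z^{l,M,i}$ solves \eqref{eq:euler} with noise $B^i$ in the flow
\[
\mu^{l,M}_s=\frac1M\sum_{j=1}^M\delta_{Z^{l,M,j}_s}.
\]
Holding this flow fixed in \eqref{eq:euler} gives random kernels $P^{l,M}_{p,r}$. Through \eqref{eq:filter} they define $\gamma^{l,M}_t$ and $\pi^{l,M}_t$.

\subsection{Particle Filter}

The PF \cite[Algorithm 2]{aj} starts from $X^1_0=\dots=X^N_0=x_0$ and uses the weights
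\[
V^j_p=\frac{G_p(X^j_p)}{\sum_{n=1}^NG_p(X^n_p)} .
\]
Given the law particles and the filter particles up to time $p$, it does the following independently for each $i\in\{1,\dots,N\}$.
\begin{enumerate}
\item Draw an index $J$ with probabilities $V^1_p,\dots,V^N_p$.
\item Run \eqref{eq:euler} over $[p,p+1]$ from $X^J_p$, with $\nu=\mu^{l,M}$ and a fresh Brownian motion. The end point is $X^i_{p+1}$.
\end{enumerate}
The estimator is $\pi^{l,M,N}_t(\varphi)=\sum_{i=1}^NV^i_t\varphi(X^i_t)$. The law particles do not depend on the filter particles, so we may regard them as generated in advance on $[0,T]$.

\subsection{Multilevel Particle Filter}

The coupled particle filter (CPF) \cite[Algorithm 5]{aj} runs PFs at levels $l$ and $l-1$ together. We mark the second with a tilde. The flows $\mu^{l,M}$ and $\mu^{l-1,M}$ are built from the same $B^1,\dots,B^M$, and the $N$ new pairs $(X^i_{p+1},\wt X^i_{p+1})$ are conditionally independent. In step 1 the indices $(J,\wt J)$ are drawn from a maximal coupling of $V_p$ and $\wt V_p$, so that $J=\wt J=j$ with probability $\min\{V^j_p,\wt V^j_p\}$. In step 2 the two members of a pair use the same Brownian motion.

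The MLPF estimator is
\[
\widehat{\pi^L_t(\varphi)}=\pi_t^{0,M_0,N_0}(\varphi)+\sum_{l=1}^L\Big\{\pi_t^{l,M_l,N_l}(\varphi)-\pi_t^{l-1,M_l,N_l}(\varphi)\Big\}.
\]
The first term comes from a PF and each summand from a CPF. These $L+1$ runs are independent. The cost per observation time is $\mathcal{O}\big(\sum_{l=0}^L\Delta_l^{-1}M_l(M_l+N_l)\big)$.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Notation}

We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. The Euclidean norm of a vector or matrix is $\|\cdot\|$, and $\|U\|_p=\E[\|U\|^p]^{1/p}$. A function between Euclidean spaces is in $\Cb^k$ if it and its partial derivatives of order at most $k$ are bounded and continuous. The sum of their supremum norms is $|f|_k$, and $\Cb^\infty=\bigcap_k\Cb^k$.

\subsection{Assumptions}\label{sec:assumptions}

\begin{itemize}
\item[(\textbf{A1})] $a,b,\xi_1,\xi_2\in\Cb^\infty$, and $bb^\top\ge2\lambda I_d$ everywhere for some $\lambda>0$.
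\item[(\textbf{A2})] $G_1,\dots,G_T\in\Cb^2$, and $\Lambda^{-1}\le G_p\le\Lambda$ for all $p$ and some $\Lambda\ge1$.
\end{itemize}
Both follow from assumptions (A1), (A2) and (W2) of \cite{aj}. Three further hypotheses of that paper are not used here: the condition $N_l-N_{l+1}\ge L-l$, the hypothesis that $P_{p-1,p}$ preserves $\Cb^\infty$, and the form $\xi_j(x,z)=\zeta_j(x-z)$ of the kernels.

\subsection{Main Theorems}

\begin{theorem}\label{thm:sl}
Assume (A1-2), and fix $\varphi\in\Cb^2(\R^d)$ and $t\in\{1,\dots,T\}$. There is a finite $C$ such that, for all $L\in\N_0$ and $M,N\in\N$,
\[
\E\Big[\big(\pi_t^{L,M,N}(\varphi)-\pi_t(\varphi)\big)^2\Big]\le C\Big(\Delta_L^2+\frac1N+\frac1M\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:ml}
Assume (A1-2), and fix $\varphi\in\Cb^2(\R^d)$ and $t\in\{1,\dots,T\}$. There is a finite $C$ such that, for all $L\in\N_0$ and all $M_0,\dots,M_L,N_0,\dots,N_L\in\N$,
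\[
\E\Big[\big(\widehat{\pi^L_t(\varphi)}-\pi_t(\varphi)\big)^2\Big]\le
C\Bigg(\Delta_L^2+\sum_{l=0}^L\frac{\Delta_l^{1/2}}{N_l}+\bigg(\sum_{l=0}^L\sqrt{\frac{\Delta_l}{M_l}}\bigg)^2\Bigg).
\]
\end{theorem}

For $L\ge1$ the last term is at most $2L\sum_l\Delta_l/M_l$, by the Cauchy-Schwarz inequality. For $L=0$ it is at most $1=\Delta_0^2$. Hence Theorem \ref{thm:ml} implies \eqref{eq:aj}, and the two theorems contain Theorems 3.1 and 3.2 of \cite{aj}. The constants depend on $T$; we make no claim of uniformity in time.

\subsection{Comments on Computational Cost}

For $\epsilon\in(0,1)$ take $L=\lceil\log_2(1/\epsilon)\rceil$, $M_l=\lceil\epsilon^{-2}\Delta_l^{5/6}\rceil$ and $N_l=\lceil\epsilon^{-2}\Delta_l^{1/3}\rceil$. These are the choices of \cite{aj} with a logarithm removed from $M_l$. Since $\epsilon/2\le\Delta_L\le\epsilon$, the rounding changes the sample sizes by at most a constant factor. Under the assumptions of Theorem \ref{thm:ml}, the MSE and the cost per observation time are at most
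\[
C\epsilon^2\bigg(1+\sum_l\Delta_l^{1/6}+\Big(\sum_l\Delta_l^{1/12}\Big)^2\bigg)=\mathcal{O}(\epsilon^2)
\quad\text{and}\quad
C\epsilon^{-4}\sum_l\big(\Delta_l^{2/3}+\Delta_l^{1/6}\big)=\mathcal{O}(\epsilon^{-4}),
\]
whether or not $b$ is constant.

In \cite[Section 3.4]{aj} the cost derived is $\mathcal{O}(\epsilon^{-4}\log(\epsilon)^2)$, and $\mathcal{O}(\epsilon^{-4})$ is conjectured for certain cases. The gain comes only from summing the law errors with Minkowski's inequality, and it could also be drawn from \cite[Lemma A.9]{aj}. A term of the same form appears in \cite[Theorem 4.1]{nw}. We do not prove the sharper bound suggested in \cite{aj}, in which the last term is $\sum_l\Delta_l/M_l$.

\appendix
\section{Proofs}

\subsection{Structure}

There are three errors to bound. Section \ref{app:law} compares $\pi^{l,M}_t$ with $\pi^l_t$, and Section \ref{app:pf} compares $\pi^{l,M,N}_t$ with $\pi^{l,M}_t$. Section \ref{app:sl} compares $\pi^l_t$ with $\pi_t$ and proves Theorem \ref{thm:sl}. Section \ref{app:ml} sums over the levels and proves Theorem \ref{thm:ml}.

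\subsection{Notation}

Assumptions (A1-2) hold throughout, and $\varphi\in\Cb^2$ and $t$ are fixed. The letter $C$ denotes deterministic constants that depend only on $d$, $T$, the coefficients, $\Lambda$, $\max_p|G_p|_2$ and $|\varphi|_2$. Until Section \ref{app:ml} we fix $l\in\N_0$ and $M,N\in\N$, and write $\Delta=\Delta_l$ and $l'=\max\{l-1,0\}$. Thus level $0$ is coupled with itself and needs no separate treatment.

Put $\psi=(\varphi,1)$. Choose $q\in\Cb^2(\R^2)$ with $q(u,v)=u/v$ on the compact set where $\Lambda^{-t}\le v\le\Lambda^t$ and $|u|\le|\varphi|_0v$. Define
\begin{equation}\label{eq:h}
h_t=G_t\psi,\qquad h_{p-1}=G_{p-1}\,P_{p-1,p}h_p\quad(1\le p\le t).
\end{equation}
Then $\gamma_t(\psi)=h_0(x_0)$ and $\pi_t(\varphi)=q(h_0(x_0))$. The functions $h^l_p$ and $h^{l,M}_p$ are defined in the same way from $P^l$ and $P^{l,M}$, and satisfy the corresponding identities. All these functions are bounded by $C$.

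For $f\in\Cb^2$ we will use the inequality
\begin{equation}\label{eq:four}
\|f(x)-f(y)-f(z)+f(w)\|\le C|f|_2\big(\|x-y-z+w\|+\|y-w\|\,\|z-w\|\big).
\end{equation}
To see it, replace $x$ by $y+z-w$, which costs the first term. What remains is the integral over $[0,1]^2$ of $\partial_u\partial_v\,f\big(w+u(y-w)+v(z-w)\big)$, which is bounded by the second.

\subsection{Bounds on the increments of the law particles}\label{app:law}

An \emph{array} is a family $U=(U^{k,m})$ of four random vectors in $\mathbb{L}_4$, indexed by $k\in\{l,l'\}$ and $m\in\{M,\infty\}$. Operations on arrays act entry by entry. Set
\[
D_1U=U^{l',\infty}-U^{l,\infty},\qquad D_2U=U^{l,M}-U^{l,\infty},\qquad
D_{12}U=U^{l',M}-U^{l,M}-U^{l',\infty}+U^{l,\infty},
\]
and define
\[
\gauge{U}=\E\bigg[\frac{\|D_1U\|^4}{\Delta^2}+M^2\|D_2U\|^4+\frac M\Delta\|D_{12}U\|^2\bigg].
\]
A bound on $\gauge U$ says that the three differences have orders $\Delta^{1/2}$, $M^{-1/2}$ and $(\Delta/M)^{1/2}$.

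\begin{lem}\label{lem:rules}
\begin{enumerate}
\item[(i)] $\gauge{U+V}$ and $\gauge{(U,V)}$ are at most $8(\gauge U+\gauge V)$. Also $\gauge{\frac1n\sum_{j=1}^nU^j}\le\max_j\gauge{U^j}$, and $\gauge{\E[U|\mathcal G]}\le\gauge U$ for any $\sigma$-algebra $\mathcal G$.
\item[(ii)] If $f\in\Cb^2$, then $\gauge{f(U)}\le C_f\gauge U$, where $C_f$ depends only on $|f|_2$ and the dimensions.
\item[(iii)] Let $B$ be a Brownian motion, $\overline B_u=(u,B_u)$, and $H$ a bounded progressively measurable process of arrays. Then $\gauge{\int_0^sH_u\,d\overline B_u}\le C\int_0^s\gauge{H_u}\,du$ for $s\le T$.
\end{enumerate}
\end{lem}

\begin{proof}
The three differences are linear in $U$. So (i) follows from the convexity of $\|\cdot\|^2$ and $\|\cdot\|^4$, and (iii) from the Burkholder-Davis-Gundy and H\"older inequalities. In (ii) the terms with $D_1$ and $D_2$ are controlled because $f$ is Lipschitz. For the third term apply \eqref{eq:four} and note that
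\[
\frac M\Delta\|D_1U\|^2\|D_2U\|^2\le\frac{\|D_1U\|^4}{\Delta^2}+M^2\|D_2U\|^4.\qedhere
\]
\end{proof}

Add one more independent Brownian motion $B^0$, and put $\mathcal B=\sigma(B^1,\dots,B^M)$ and $\mu^{k,\infty}=\mu^k$. For $0\le i\le M$, let $Z^{k,m,i}$ solve \eqref{eq:euler} at level $k$ in the flow $\mu^{k,m}$, with noise $B^i$ and initial value $x_0$. For $m=M$ and $i\ge1$ these are the law particles. Particle $0$ follows their empirical measure without contributing to it. For $m=\infty$, the variable $Z^{k,\infty,i}_s$ is a function of $B^i$ alone and has law $\mu^k_s$.

Besides the array $Z^i_s$ we use the arrays $Y^i_s$ and $\Theta^i_s$ with entries
\[
Y^{k,m,i}_s=Z^{k,m,i}_{s_k},\qquad \Theta^{k,m,i}_s=\bxi\big(Y^{k,m,i}_s,\mu^{k,m}_{s_k}\big).
\]
With $H^i_s=c(Y^i_s,\Theta^i_s)$, all four systems read $Z^i_s=x_0+\int_0^sH^i_u\,d\overline B^i_u$.

\begin{lem}\label{lem:law}
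We have $\gauge{Y^i_s}\le C$ for all $0\le i\le M$ and $s\le T$. Consequently
\[
\big\|(\pi^{l,M}_t-\pi^l_t)(\varphi)\big\|_2\le\frac C{\sqrt M},\qquad
\big\|(\pi^{l,M}_t-\pi^{l',M}_t-\pi^l_t+\pi^{l'}_t)(\varphi)\big\|_2\le C\sqrt{\frac\Delta M}.
\]
\end{lem}

\begin{proof}
Let $F(s)=\max_{0\le i\le M}\gauge{Y^i_s}$. This is a step function of $s$, and it is finite because $c$ is bounded.

\emph{Sampling.} Fix $i$ and $s$. We have $\Theta^i_s=\frac1M\sum_{j=1}^M\xi(Y^i_s,Y^j_s)-R$, where
\[
R^{k,M}=0,\qquad R^{k,\infty}=\frac1M\sum_{j=1}^M\zeta^k_j,\qquad
\zeta^k_j=\xi\big(Y^{k,\infty,i}_s,Y^{k,\infty,j}_s\big)-\Theta^{k,\infty,i}_s .
\]
For any $n\ne i$ in $\{0,\dots,M\}$ we have $\Theta^{k,\infty,i}_s=\E[\xi(Y^{k,\infty,i}_s,Y^{k,\infty,n}_s)|B^i]$. Since $\xi$ is bounded and Lipschitz, it follows that
\[
\|\zeta^l_j\|_4\le C,\qquad \|\zeta^{l'}_j-\zeta^l_j\|_4\le C\max_n\|D_1Y^n_s\|_4\le C\Delta^{1/2}F(s)^{1/4}.
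\]
Given $B^i$, the pairs $(\zeta^l_j,\zeta^{l'}_j)$ with $j\neq i$ are independent and centered. Expanding the fourth power shows that averaging over $j$ gains a factor $CM^{-1/2}$ in $\mathbb L_4$. The term $j=i$, if present, carries the smaller factor $1/M$. Therefore
\[
\|D_2R\|_4\le CM^{-1/2},\qquad \|D_{12}R\|_4=\|D_1R\|_4\le C(\Delta/M)^{1/2}F(s)^{1/4},
\]
and so $\gauge R\le C(1+F(s))$. Lemma \ref{lem:rules}(i) and (ii), applied with $\xi$ and then $c$, give
\begin{equation}\label{eq:H}
\gauge{H^i_s}\le C(1+F(s)).
\end{equation}

\emph{Time stepping.} Let $r=s_{l'}$. This time lies on both grids, so $Y^i_r=Z^i_r$, and $s_l\in\{r,r+\Delta\}$. Hence $Y^i_s=Y^i_r+I$, where
\[
I^{l',m}=0,\qquad I^{l,m}=H^{l,m,i}_r\big(\overline B^i_{s_l}-\overline B^i_r\big).
\]
The increment of $\overline B^i$ is independent of the bounded array $H^i_r$, and its $\mathbb L_4$ norm is at most $C\Delta^{1/2}$. Therefore
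\[
\|D_1I\|_4\le C\Delta^{1/2},\qquad \|D_{12}I\|_4=\|D_2I\|_4\le C(\Delta/M)^{1/2}\gauge{H^i_r}^{1/4},
\]
and so $\gauge I\le C(1+F(r))$ by \eqref{eq:H}. Since $F(r)=\max_i\gauge{Z^i_r}$, Lemma \ref{lem:rules}(i) and (iii) and \eqref{eq:H} yield
\[
F(s)\le C(1+F(r))\le C+C\int_0^sF(u)\,du .
\]
Gr\"onwall's inequality gives $F\le C$ on $[0,T]$.

\emph{Filters.} The function $\Psi(x_1,\dots,x_t)=\psi(x_t)\prod_{p=1}^tG_p(x_p)$ is in $\Cb^2$. The array
\[
\Pi=q\big(\E[\Psi(Y^0_1,\dots,Y^0_t)\,|\,\mathcal B]\big)
\]
has entries $\Pi^{k,M}=\pi^{k,M}_t(\varphi)$ and $\Pi^{k,\infty}=\pi^k_t(\varphi)$. Lemma \ref{lem:rules}(i) and (ii) give $\gauge\Pi\le C$, which contains both inequalities.
\end{proof}

\subsection{Bounds on the increments of the particle filter}\label{app:pf}

Consider the CPF at levels $l$ and $l'$, and write $\EB$ for expectation given $\mathcal B$. The distance between the two empirical flows is measured by the $\mathcal B$-measurable variable
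\[
\kappa=\bigg(\Delta+\int_0^T\frac1M\sum_{j=1}^M\big\|Y^{l',M,j}_s-Y^{l,M,j}_s\big\|^2ds\bigg)^{1/2}.
\]
The difference inside the norm is $D_1Y^j_s+D_{12}Y^j_s$, so Lemma \ref{lem:law} gives $\E[\kappa]\le C\Delta^{1/2}$. Put
\[
\rho(x,\wt x)=\kappa+\min\{1,\|x-\wt x\|\},\qquad \rho_p=\frac1N\sum_{j=1}^N\rho(X^j_p,\wt X^j_p).
\]

\begin{lem}\label{lem:dist}
\begin{enumerate}
\item[(i)] If step 2 of the CPF is run over $[p,p+1]\subset[0,T]$ from $(x,\wt x)$, then its end points satisfy $\EB[\rho(X_{p+1},\wt X_{p+1})]\le C\rho(x,\wt x)$.
\item[(ii)] $\EB[\rho(X^i_p,\wt X^i_p)]=\EB[\rho_p]\le C\kappa$ for all $i\le N$ and $p\le T$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The functions $c$ and $\xi$ are Lipschitz, so the two integrands in \eqref{eq:euler} differ by at most
\[
C\|X_{s_l}-\wt X_{s_{l'}}\|+\frac CM\sum_{j=1}^M\big\|Y^{l',M,j}_s-Y^{l,M,j}_s\big\|.
\]
Since $c$ is bounded, $\EB[\|X_s-X_{s_l}\|^2+\|\wt X_s-\wt X_{s_{l'}}\|^2]\le C\Delta$. It\^o's isometry then gives
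\[
\EB\big[\|X_s-\wt X_s\|^2\big]\le C\big(\|x-\wt x\|^2+\kappa^2\big)+C\int_p^s\EB\big[\|X_u-\wt X_u\|^2\big]du .
\]
For $\|x-\wt x\|\le1$ the claim follows from the Gr\"onwall and Jensen inequalities. For $\|x-\wt x\|>1$ it holds because $\rho(x,\wt x)$ is the largest value of $\rho$.

(ii) The equality holds because the pairs are identically distributed given $\mathcal B$. Condition also on the particles up to time $p$. By (A2) we have $V^j_p\le C/N$, and $J\ne\wt J$ has probability
\[
\frac12\sum_j|V^j_p-\wt V^j_p|\le\frac CN\sum_j|G_p(X^j_p)-G_p(\wt X^j_p)|\le C\rho_p .
\]
So the conditional mean of $\rho(X^J_p,\wt X^{\wt J}_p)$ is at most $\kappa+C\rho_p+\sum_jV^j_p\rho(X^j_p,\wt X^j_p)\le C\rho_p$. By (i), $\EB[\rho_{p+1}]\le C\,\EB[\rho_p]$. Finally, $\rho_0=\kappa$.
\end{proof}

\begin{lem}\label{lem:pf}
Let $e=(\pi^{l,M,N}_t-\pi^{l,M}_t)(\varphi)$ and $\wt e=(\pi^{l',M,N}_t-\pi^{l',M}_t)(\varphi)$ be the errors of the two components of the CPF. Then
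\[
\E[e^2]+|\E[e]|\le\frac CN,\qquad
\E[(e-\wt e)^2]\le\frac{C\Delta^{1/2}}N,\qquad
|\E[e-\wt e]|\le C\min\Big\{\frac1N,\Delta^{1/2}\Big\}.
\]
\end{lem}

\begin{proof}
For $0\le p\le t$ define
\[
A_p=\prod_{n=0}^{p-1}\bigg(\frac1N\sum_{j=1}^NG_n(X^j_n)\bigg),\qquad
U^i_p=A_p\,h^{l,M}_p(X^i_p),\qquad S_p=\frac1N\sum_{i=1}^NU^i_p,
\]
with $A_0=1$. Define $\wt A_p,\wt U^i_p,\wt S_p$ likewise at level $l'$. All these variables are bounded by $C$. The variables $S_0$ and $\wt S_0$ are $\mathcal B$-measurable, and
\[
e=q(S_t)-q(S_0),\qquad \wt e=q(\wt S_t)-q(\wt S_0).
\]

Backward induction in \eqref{eq:h}, using Lemma \ref{lem:dist}(i), gives $\|h^{l,M}_p(x)-h^{l',M}_p(\wt x)\|\le C\rho(x,\wt x)$. Also $|A_p-\wt A_p|\le C\sum_{n<p}\rho_n$. By boundedness and Lemma \ref{lem:dist}(ii),
\begin{equation}\label{eq:U}
\EB\big[\|U^i_p-\wt U^i_p\|^2\big]\le C\,\EB\big[\|U^i_p-\wt U^i_p\|\big]\le C\kappa,\qquad 0\le p\le t.
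\end{equation}

Given $\mathcal B$ and the particles up to time $p-1$, the pairs $(U^i_p,\wt U^i_p)$ are independent and identically distributed. By \eqref{eq:h} the conditional mean of $U^i_p$ is
\[
A_p\sum_jV^j_{p-1}\,P^{l,M}_{p-1,p}h^{l,M}_p(X^j_{p-1})=\frac{A_{p-1}}N\sum_jh^{l,M}_{p-1}(X^j_{p-1})=S_{p-1},
\]
and that of $\wt U^i_p$ is $\wt S_{p-1}$. Thus $S$ and $\wt S$ are martingales, and each increment is an average of $N$ conditionally independent centered terms. Orthogonality and \eqref{eq:U} give
\begin{equation}\label{eq:S}
\EB[S_t]=S_0,\qquad \EB\big[\|S_t-S_0\|^2\big]\le\frac CN,\qquad
\EB\big[\|\wt S_t-S_t-\wt S_0+S_0\|^2\big]\le\frac{C\kappa}N .
\end{equation}

It remains to apply $q$. Since $q$ is Lipschitz, $\EB[e^2]\le C/N$. In the Taylor expansion of $q$ at $S_0$ the linear term has conditional mean zero, so $|\EB[e]|\le C/N$. In the same way $|\EB[\wt e]|\le C/N$. By \eqref{eq:four},
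\[
|e-\wt e|\le C\|\wt S_t-S_t-\wt S_0+S_0\|+C\|S_t-S_0\|\,\|\wt S_0-S_0\|.
\]
Here $\|\wt S_0-S_0\|^2\le C\kappa$ by \eqref{eq:U} with $p=0$, so \eqref{eq:S} gives $\EB[(e-\wt e)^2]\le C\kappa/N$. Lastly, \eqref{eq:U} gives
\[
\EB[|e-\wt e|]\le C\,\EB\big[\|S_t-\wt S_t\|+\|S_0-\wt S_0\|\big]\le C\kappa .
\]
Take expectations and use $\E[\kappa]\le C\Delta^{1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sl}}\label{app:sl}

Write $\Du f=(\nabla f,\nabla^2f)$, and let $K(x,\nu)$ be the pair $(a,\frac12bb^\top)$ evaluated at $x$ and $\bxi(x,\nu)$. The frozen SDE has generator $\Lg_sf=K_s\cdot\Du f$, where $K_s=K(\cdot,\mu_s)$. It\^o's formula gives $\partial_s\mu_s(f)=\mu_s(\Lg_sf)$ for $f\in\Cb^2$. Hence $\bxi(x,\mu_s)$ and all its $x$-derivatives are bounded and have bounded continuous derivatives in $s$. The same is then true of the coefficients of the frozen SDE.

We use the following textbook fact about ordinary SDEs with such coefficients \cite[Chapters 3 and 4]{kunita}. If $f\in\Cb^\infty$ and $r\le T$, then $u_s=P_{s,r}f$ has bounded continuous $x$-derivatives of all orders on $[0,r]\times\R^d$, and it solves the backward equation $(\partial_s+\Lg_s)u_s=0$.

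\begin{lem}\label{lem:bern}
For $f\in\Cb^\infty$ and $0\le s<r\le T$ we have $|P_{s,r}f|_2+\sqrt{r-s}\,|P_{s,r}f|_3\le C|f|_2$.
\end{lem}

\begin{proof}
This is Bernstein's classical argument. Let $v=\partial_x^\beta u$ for a multi-index $\beta$. Differentiating the backward equation shows that $(\partial_s+\Lg_s)v$ is a combination, with bounded coefficients, of derivatives of $u$ of order at most $|\beta|+1$. Also $(\partial_s+\Lg_s)v^2=2v(\partial_s+\Lg_s)v+\|b^\top\nabla v\|^2$. So, by (A1), the sums $n_k=\sum_{|\beta|\le k}(\partial_x^\beta u)^2$ satisfy
\[
(\partial_s+\Lg_s)n_k\ge2\lambda(n_{k+1}-n_0)-C\sqrt{n_kn_{k+1}}\ge\lambda n_{k+1}-Cn_k,\qquad k=2,3 .
\]
Hence $w=n_2+\lambda(r-s)n_3$ satisfies $(\partial_s+\Lg_s)w\ge-Cw$. By It\^o's formula, $w_s\le e^{C(r-s)}P_{s,r}w_r\le C|f|_2^2$.
\end{proof}

\begin{lem}\label{lem:weak}
$|\pi^l_t(\varphi)-\pi_t(\varphi)|\le C\Delta$.
\end{lem}

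\begin{proof}
Let $\eta(s)=\sup_z\|\bxi(z,\mu^l_{s_l})-\bxi(z,\mu_s)\|$, which is bounded. Take $f\in\Cb^\infty$ and grid times $p\le r\le T$, and put $u_s=P_{s,r}f$. Let $X$ solve \eqref{eq:euler} with $\nu=\mu^l$ and $X_p=x$. It\^o's formula and the backward equation give
\[
(P^l_{p,r}-P_{p,r})f(x)=\int_p^r\E\Big[\big\{K(X_{s_l},\mu^l_{s_l})-K_s(X_s)\big\}\cdot\Du u_s(X_s)\Big]ds .
\]
Replacing $K(X_{s_l},\mu^l_{s_l})$ by $K_s(X_{s_l})$ changes the integrand by at most $C\eta(s)|u_s|_2$. Next, replacing $\Du u_s(X_s)$ by $\Du u_s(X_{s_l})$ changes it by at most $C|u_s|_3\,\E[\|X_s-X_{s_l}\|^2]\le C\Delta|u_s|_3$. What is left is
\[
\E\big[\{K_s(X_{s_l})-K_s(X_s)\}\cdot\Du u_s(X_{s_l})\big].
\]
Given $X_{s_l}$, the increment $X_s-X_{s_l}$ has mean and second moment bounded by $C\Delta$. A Taylor expansion of $K_s$ therefore bounds this last term by $C\Delta|u_s|_2$. Since $(r-s)^{-1/2}$ is integrable, Lemma \ref{lem:bern} yields
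\begin{equation}\label{eq:weak}
|(P^l_{p,r}-P_{p,r})f|_0\le C|f|_2\Big(\Delta+\int_0^r\eta(s)\,ds\Big).
\end{equation}
Apply this at $x_0$ with $p=0$, $r=s_l$ and $f=\xi_j(z,\cdot)$, and recall that $\bxi(z,\mu_s)$ is Lipschitz in $s$, uniformly in $z$. We get $\eta(s)\le C\Delta+C\int_0^s\eta$, so $\eta\le C\Delta$ by Gr\"onwall's inequality. Thus the right side of \eqref{eq:weak} is at most $C\Delta|f|_2$.

Suppose first that $\varphi$ and the $G_p$ are in $\Cb^\infty$. Then $h_p\in\Cb^\infty$, and $|h_p|_2\le C$ by Lemma \ref{lem:bern}. From \eqref{eq:h},
\[
|h^l_{p-1}-h_{p-1}|_0\le C|h^l_p-h_p|_0+C|(P^l_{p-1,p}-P_{p-1,p})h_p|_0\le C|h^l_p-h_p|_0+C\Delta .
\]
Since $h^l_t=h_t$, we obtain $|h^l_0-h_0|_0\le C\Delta$, and the claim follows because $q$ is Lipschitz. In general, mollify $\varphi$ and the $G_p$. The mollified functions converge uniformly, their norms $|\cdot|_2$ are no larger, and (A2) holds with the same $\Lambda$. So the bound passes to the limit.
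\end{proof}

\begin{rem}
Ellipticity is used only in Lemma \ref{lem:bern}, whose purpose is to allow $G_p\varphi$ to be merely $\Cb^2$. This is all that assumption (A2) of \cite{aj} provides, although the weak error bound quoted there is stated for $\Cb^\infty$ functions.
\end{rem}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:sl}}]
Write $\pi_t^{L,M,N}-\pi_t=(\pi_t^{L,M,N}-\pi_t^{L,M})+(\pi_t^{L,M}-\pi_t^L)+(\pi_t^L-\pi_t)$. Apply Lemmata \ref{lem:pf}, \ref{lem:law} and \ref{lem:weak} with $l=L$, noting that the first component of the CPF is the PF.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ml}}\label{app:ml}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:ml}}]
With the convention that terms at level $-1$ are zero, put
\begin{align*}
\alpha_l&=\big(\pi^{l,M_l}_t-\pi^{l-1,M_l}_t-\pi^l_t+\pi^{l-1}_t\big)(\varphi),\\
\beta_l&=\big(\pi^{l,M_l,N_l}_t-\pi^{l-1,M_l,N_l}_t-\pi^{l,M_l}_t+\pi^{l-1,M_l}_t\big)(\varphi),
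\end{align*}
where the random terms belong to the run at level $l$. Then
\[
\widehat{\pi^L_t(\varphi)}-\pi_t(\varphi)=(\pi^L_t-\pi_t)(\varphi)+\sum_{l=0}^L\alpha_l+\sum_{l=0}^L\beta_l .
\]
The first term is at most $C\Delta_L$ in absolute value, by Lemma \ref{lem:weak}. Lemma \ref{lem:law} and Minkowski's inequality give $\|\sum_l\alpha_l\|_2\le C\sum_l\sqrt{\Delta_l/M_l}$.

Let $v=\sum_{l=0}^L\Delta_l^{1/2}/N_l$, so that $1/N_l\le v\Delta_l^{-1/2}$ for every $l$. By Lemma \ref{lem:pf}, $\sum_l\E[\beta_l^2]\le Cv$ and
\[
\sum_{l=0}^L|\E[\beta_l]|\le C\sum_{l:\,\Delta_l>v}v\Delta_l^{-1/2}+C\sum_{l:\,\Delta_l\le v}\Delta_l^{1/2}\le C\sqrt v ,
\]
because both sums are geometric and their terms are at most $\sqrt v$. The $\beta_l$ are independent, so
\[
\E\bigg[\Big(\sum_{l=0}^L\beta_l\Big)^2\bigg]\le\sum_{l=0}^L\E[\beta_l^2]+\Big(\sum_{l=0}^L|\E[\beta_l]|\Big)^2\le Cv .
\]
The three bounds together prove the theorem.
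\end{proof}

\end{document}
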